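\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\mw}[1]{\mathcal{W}^{#1}_{\min}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\title{A Short Proof of the Characterization of the Lexicographic Ranking based on Minimal Winning Coalitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Aleandri, Fragnelli and Moretti \cite{AFM22}: on simple games with a fixed finite player set, the Lexicographic Ranking based on Minimal winning coalitions (LRM) is the only ranking solution satisfying desirable monotonicity, anonymity of minimal winning coalitions and independence of larger minimal winning coalitions. As in the original proof, anonymity means that the relative ranking of two players is preserved. Our proof rests on exchanging these two players and uses no outside result. A separate, longer argument, based on the Kruskal--Katona theorem, shows that the characterization also holds under a one-sided form of anonymity.

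\medskip\noindent
\textbf{keywords}: Desirability, Simple Games, Minimal Winning Coalitions, Ranking, Axiomatic Characterization
\end{abstract}

\section{Introduction}\label{intro}

The \textit{desirability relation} \cite{Isbell58,TZ99} compares two players of a simple game by substitution: $i$ is at least as desirable as $j$ when no winning coalition becomes losing by taking $i$ in place of $j$. It may leave players incomparable, so one looks for rankings that extend it. The Public Good Index \cite{Holler82} and the Deegan--Packel index \cite{DP78}, both computed from minimal winning coalitions, can contradict it.

Aleandri, Fragnelli and Moretti \cite{AFM22} avoid this conflict by counting a player's minimal winning coalitions size by size and comparing the counts lexicographically. Their main theorem characterizes the resulting solution, the \textit{LRM}, by three properties: 1) it follows the desirability relation; 2) it ignores the identity of a player's partners in minimal winning coalitions; 3) its strict comparisons survive the addition of larger minimal winning coalitions. Axioms of this kind also characterize the criticality-based ranking \cite{ADFM21} and lexicographic solutions for coalitional rankings \cite{AFrM25,AMRS21,BLM19}; see \cite{FM26} for the computation of the latter from minimal coalitions. For the LRM, we know of no proof other than the original one.

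Our objective is to simplify that proof. We work throughout with the map that exchanges the two players being compared. The LRM follows desirability because a smallest minimal winning coalition that breaks the symmetry between them must contain the more desirable one. For uniqueness, we replace the coalitions of the lower player by mirror images of coalitions of the higher one. This single construction settles ties and strict comparisons together. The proof in \cite{AFM22} uses a separate proposition for ties, with its own auxiliary game, and then establishes four implications. We also avoid an incorrect intermediate claim of \cite{AFM22} (see Example \ref{ex:unmatched}) and check that the auxiliary game exists.

Two ingredients are inherited. The plan of discarding large coalitions, rearranging the others and applying monotonicity is that of \cite{AFM22}, and has a precedent in \cite{BLM19}. The compatibility of the lexicographic count with desirability, and the idea of examining the first size at which two players differ, are known in threshold logic from the work of Winder \cite{Winder62} (see \cite[Chapter 8]{CH11}). We prove this compatibility here rather than quote it.

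Section \ref{pre} fixes the notation. Section \ref{sec:des} shows that the LRM follows the desirability relation, and Section \ref{sec:ax} completes the proof of the characterization. Section \ref{sec:one}, on which that proof does not depend, treats one-sided anonymity. Section \ref{sec:concl} contains closing comments.

\section{Preliminaries and notation}\label{pre}

Let $N=\{1,\dots,n\}$. A \emph{simple game} is a map $v:2^N\to\{0,1\}$ that is nondecreasing under inclusion, with $v(\varnothing)=0$ and $v(N)=1$. A coalition $S$ is \emph{winning} if $v(S)=1$, and $\mw{v}$ denotes the family of inclusion-minimal winning coalitions. This family is an \emph{antichain}: no member properly contains another. Conversely, every nonempty antichain of nonempty coalitions equals $\mw{v}$ for exactly one simple game $v$.

The \emph{profile} $c(\cF)$ of a family $\cF$ is the vector whose $k$-th coordinate, for $1\le k\le n$, counts the members of $\cF$ of size $k$. For vectors, $x\ge y$ is meant coordinatewise. We write $x>_L y$ if $x\neq y$ and $x$ is larger at the first coordinate where they differ, and $x\ge_L y$ if $x>_L y$ or $x=y$.

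Given distinct players $i,j$, we split $\mw{v}$ into three parts:
\begin{itemize}
\item $\cA$, the members containing $i$ but not $j$;
\item $\cB$, the members containing $j$ but not $i$;
\item $\cC$, the members containing both or neither.
\end{itemize}
We let $\sigma$ be the transposition of $i$ and $j$, acting on coalitions and on families. It preserves sizes and inclusions, and it fixes every member of $\cC$.

\section{The LRM solution and the desirability relation}\label{sec:des}

A \emph{(ranking) solution} $R$ assigns a total preorder $R^v$ on $N$ to every simple game $v$ on $N$. We write $P^v$ for its strict part and $I^v$ for its indifference part.

\begin{definition}[\cite{AFM22}]
Put $\theta_v(i)=c(\{S\in\mw{v}: i\in S\})$. The \emph{LRM solution} $R_\ell$ is given by
\[
i\,R_\ell^v\,j\iff\theta_v(i)\ge_L\theta_v(j).
\]
\end{definition}

The members of $\cC$ count equally for both players, so
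\begin{equation}\label{eq:diff}
\theta_v(i)-\theta_v(j)=c(\cA)-c(\cB).
\end{equation}

\begin{definition}[\cite{Isbell58}]
We write $i\succeq^v j$ if $v(S\cup\{i\})\ge v(S\cup\{j\})$ for every $S\subseteq N\setminus\{i,j\}$. The strict and symmetric parts of this \emph{desirability relation} are $\succ^v$ and $\sim^v$.
\end{definition}

It is enough to test minimal winning coalitions:
\begin{equation}\label{eq:test}
i\succeq^v j\iff \sigma B\text{ is winning for every }B\in\cB.
\end{equation}
Indeed, a minimal winning coalition $B\subseteq S\cup\{j\}$ either lies in $S$, or belongs to $\cB$ and satisfies $\sigma B\subseteq S\cup\{i\}$.

\begin{property}[Desirable Monotonicity (DM)]\label{DM}
For every game $v$ and all players $i,j$, if $i\sim^v j$ then $i\,I^v j$, and if $i\succ^v j$ then $i\,P^v j$.
\end{property}

\begin{proposition}\label{prop:dm}
$R_\ell$ satisfies DM.
\end{proposition}

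\begin{proof}
If $i\sim^v j$, then $\sigma$ preserves the game, so $\theta_v(i)=\theta_v(j)$.

Let $i\succ^v j$. Call $W\in\mw{v}$ \emph{matched} if $\sigma W\in\mw{v}$. The matched coalitions are permuted by $\sigma$, so they contribute equally to $\theta_v(i)$ and $\theta_v(j)$. Some $W$ is unmatched, since otherwise $i\sim^v j$. It therefore suffices to show that every unmatched $W$ of least size lies in $\cA$.

Members of $\cC$ are matched. If $W\in\cB$, then $\sigma W$ is winning but not minimal, so it properly contains some $U\in\mw{v}$. Being smaller than $W$, the coalition $U$ is matched. Then $\sigma U$ is a winning proper subset of $W$, a contradiction.
\end{proof}

\begin{example}\label{ex:unmatched}
Take $\mw{v}=\{\{1,2\},\{1,3,4\},\{1,3,5\},\{1,4,5\}\}$, as in \cite[Example 4]{AFM22}, with $i=2$ and $j=3$. Here $2\succ^v3$, and the smallest unmatched coalition is $\{1,2\}\in\cA$. The coalition $\{1,3,4\}\in\cB$ is unmatched too. The proof of Proposition 1 in \cite{AFM22} asserts that $\cB$ has no unmatched member when $i\succ^v j$; this example shows that the restriction to least size is needed.
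\end{example}

\section{The axiomatic characterization of the LRM solution}\label{sec:ax}

We recall the two remaining properties from \cite{AFM22}. Both are required for all distinct $i,j\in N$.

\begin{property}[Anonymity of Minimal Winning Coalitions (AMWC)]\label{AMWC}
Let $v,w$ be simple games and $\pi$ a size-preserving bijection of $2^{N\setminus\{i,j\}}$ such that, for all $S\subseteq N\setminus\{i,j\}$,
\begin{align*}
S\cup\{i\}\in\mw{v}&\iff S\cup\{i\}\in\mw{w},\\
S\cup\{j\}\in\mw{v}&\iff \pi(S)\cup\{j\}\in\mw{w}.
\end{align*}
Then the relative ranking of $i$ and $j$ is the same in $R^v$ and in $R^w$.
\end{property}

A bijection can be chosen separately for each size. So the hypothesis says exactly that \emph{$v$ and $w$ have the same family $\cA$ and the same profile $c(\cB)$}.

\begin{remark}\label{rem:reading}
This is the property as it is explained and used in \cite{AFM22}, where it transfers both indifference and strict preference (see Example 5, equation (4) and the proof of Theorem 1 there). The formula displayed in its definition there is only $i\,R^v j\Leftrightarrow i\,R^w j$. Section \ref{sec:one} shows that the theorem remains true if nothing beyond that formula is assumed.
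\end{remark}

\begin{property}[Independence of Larger Minimal Winning Coalitions (ILMWC)]\label{ILMWC}
Let $h$ be the largest size of a member of $\mw{v}$ meeting $\{i,j\}$, with $h=0$ if there is none. Let $v'$ be a simple game such that $\mw{v'}$ is obtained from $\mw{v}$ by adding coalitions of size greater than $h$. Then $i\,P^v j$ implies $i\,P^{v'}j$.
\end{property}

\begin{theorem}[{\cite[Theorem 1]{AFM22}}]\label{main}
A solution satisfies DM, AMWC and ILMWC if and only if it is $R_\ell$.
\end{theorem}

\begin{proof}
$R_\ell$ satisfies DM by Proposition \ref{prop:dm}, and AMWC by \eqref{eq:diff}. It satisfies ILMWC because a strict comparison is decided within the first $h$ coordinates, which the added coalitions do not change.

Now let $R$ satisfy the three properties. Take a game $v$ and two distinct players, named so that $\theta_v(i)\ge_L\theta_v(j)$. Let $k$ be the first coordinate where these vectors differ, or $k=n$ if they are equal. Let $u$ be the game that keeps only the members of $\mw{v}$ of size at most $k$ (there is at least one), and let $\cA,\cB,\cC$ refer to $u$.

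By \eqref{eq:diff} we have $c(\cA)\ge c(\cB)$. Choose $\cD\subseteq\cA$ with $c(\cD)=c(\cB)$, and define $w$ by
\begin{equation}\label{eq:mirror}
\mw{w}=\cA\cup\sigma\cD\cup\cC.
\end{equation}
This family is an antichain: $\cA\cup\cC$ and $\sigma\cD\cup\cC=\sigma(\cD\cup\cC)$ are antichains, and a coalition containing $i$ but not $j$ is incomparable with one containing $j$ but not $i$. By AMWC, $R$ compares $i$ and $j$ in the same way in $u$ and $w$. By \eqref{eq:test}, $i\succeq^w j$.

If $\theta_v(i)=\theta_v(j)$, then $u=v$ and $\cD=\cA$. So $i\sim^w j$, and DM gives $i\,I^w j$, hence $i\,I^v j$. Otherwise $\theta_w(i)\ne\theta_w(j)$, which excludes $i\sim^w j$. So DM gives $i\,P^w j$, hence $i\,P^u j$, and ILMWC gives $i\,P^v j$. In both cases $R^v$ and $R_\ell^v$ agree on $\{i,j\}$.
\end{proof}

\begin{example}
Take $\mw{v}=\{\{1,2\},\{1,3\},\{3,4\},\{2,4,5\},\{1,4,5\}\}$, as in \cite[Example 1]{AFM22}, with $i=4$ and $j=2$. Then $k=3$, $u=v$, $\cA=\{\{3,4\},\{1,4,5\}\}$ and $\cB=\{\{1,2\}\}$. The game $w$ replaces $\{1,2\}$ by $\sigma\{3,4\}=\{2,3\}$. In it, player $4$ is strictly more desirable than player $2$, since $\{1,4,5\}$ wins and $\{1,2,5\}$ loses.
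\end{example}

\begin{remark}\label{rem:less}
The uniqueness argument uses neither transitivity nor totality of $R^v$, so Theorem \ref{main} holds among all maps from simple games to reflexive relations on $N$. It also applies AMWC only to games with the same family $\cC$.
\end{remark}

\section{One-sided anonymity}\label{sec:one}

In this section we take up the point raised in Remark \ref{rem:reading}, which the proof in \cite{AFM22} does not address.

\begin{property}[One-sided AMWC]\label{OAMWC}
For all distinct $i,j$, the hypothesis of Property \ref{AMWC} implies $i\,R^v j\Leftrightarrow i\,R^w j$.
\end{property}

With this property, rearranging $\cB$ transfers $i\,R\,j$ but does not directly transfer $i\,P\,j$. We recover strictness by placing a third player between $i$ and $j$.

We use the Kruskal--Katona theorem \cite{Katona68,Kruskal63}. Order the $s$-subsets of a linearly ordered finite set by letting $S$ precede $T$ when the largest element of $S\triangle T$ lies in $T$. The \emph{shadow} of a family of $s$-sets consists of the $(s-1)$-subsets of its members. The theorem states that the shadow of an initial segment is an initial segment, and that no family with the same number of $s$-sets has a smaller shadow. The compression of antichains in the next proof is due to Clements \cite{Clements73} and to Daykin, Godfrey and Hilton \cite{DGH74}.

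\begin{lemma}\label{lem:split}
Let $\cF$ be an antichain of subsets of $M\subseteq N$ with at least two members, and let $p\in M$. There is an antichain on $M$ with the same profile in which some members contain $p$, some avoid $p$, and no member containing $p$ has greater size than a member avoiding $p$.
\end{lemma}

\begin{proof}
Order $M$ with $p$ largest. Take all subsets of members of $\cF$ and, for each size, replace them by an initial segment of the same length. By Kruskal--Katona, the resulting family $\Delta$ is closed under subsets, and its shadows are no larger than before. So $\Delta$ has at least as many maximal sets of each size as $\cF$ has members of that size. Select maximal sets with profile $c(\cF)$. They form an antichain with at least two members, so none is $\varnothing$ or $M$.

Suppose that $S,T$ are selected, $p\in T\setminus S$ and $|S|<|T|$. Then $S$ extends to a $|T|$-subset of $M\setminus\{p\}$. This subset precedes $T$, so it belongs to $\Delta$, contradicting the maximality of $S$.

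Finally, if no selected set contains $p$, replace a smallest one by a set of equal size containing $p$. If all contain $p$, replace a largest one by a set of equal size avoiding $p$. Either change preserves the antichain and the condition on sizes.
\end{proof}

\begin{theorem}\label{oneside}
A solution satisfies DM, one-sided AMWC and ILMWC if and only if it is $R_\ell$.
\end{theorem}

\begin{proof}
Only uniqueness needs proof. A solution $R$ with these properties satisfies the following.
\begin{itemize}
\item[(a)] If $\theta_v(i)\ge\theta_v(j)$, then $i\,R^v j$. To see this, apply construction \eqref{eq:mirror} to $v$ itself, then DM and Property \ref{OAMWC}.
\item[(b)] Whether $i\,P^v j$ holds depends only on $\cB$ and $c(\cA)$. This is Property \ref{OAMWC} for the pair $(j,i)$, since by totality $i\,P^v j$ is the negation of $j\,R^v i$.
\end{itemize}
Ties follow from (a). For strict comparisons, truncate as in Theorem \ref{main} and use ILMWC. Writing $e_k$ for the $k$-th unit vector, it remains to prove that $i\,P^v j$ whenever all members of $\mw{v}$ have size at most $k$ and $\theta_v(i)-\theta_v(j)=d\,e_k$ with $d>0$. We use induction on $|\cB|$, over all games and pairs of players. If $\cB$ is empty, then $i\succ^v j$ and DM applies.

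Otherwise let $S$ be a smallest member of $\cB$, of size $m$. Since $c(\cA)=c(\cB)+d\,e_k$, the antichain $\cA$ has at least two members, and its least and greatest sizes are $m$ and $k$. In particular $N\setminus\{j\}\notin\cA$, so $m\le n-2$ and there is a player $p\notin S\cup\{i\}$.

Apply Lemma \ref{lem:split} to $\{A\setminus\{i\}:A\in\cA\}$ on $N\setminus\{i,j\}$. By (b), we may assume that $\cA$ has the form given by the lemma and that $\cC$ is empty. Split $\cA$ into the members $\cA^1$ containing $p$ and the members $\cA^0$ avoiding $p$, and split $\cB$ likewise. Their profiles $a^1,a^0,b^1,b^0$ satisfy
\[
a^1_m>0,\qquad a^0_k>0,\qquad b^0_m>0.
\]
Taking positive parts, minima and maxima coordinatewise, put
\[
x=(b^0-a^1)^+,\qquad y=\min\{(a^1-b^0)^+,\,b^1\},
\]
so that $x-y=\max\{b^0-a^1,\,-b^1\}$. Obtain $\cX$ from a subfamily of $\cB^0$ with profile $x$ by replacing $j$ with $p$. Obtain $\cY$ from a subfamily of $\cB^1$ with profile $y$ by replacing $p$ with $i$.

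We claim that $\cA\cup\cB\cup\cX\cup\cY$ is an antichain. Each of the four families is one. Comparing intersections with $\{i,j,p\}$ leaves only these possible proper inclusions.
\begin{itemize}
\item A member of $\cX$ inside one of $\cB^1$, or a member of $\cB^0$ inside one of $\cY$. Undoing the replacement would give a proper inclusion within $\cB$.
\item A member of $\cX$ inside one of $\cA^1$, or a member of $\cA^0$ inside one of $\cY$. Since $a^0+a^1\ge b^0$, we have $x\le a^0$; also $y\le a^1$. So either inclusion would make a member of $\cA^0$ smaller than a member of $\cA^1$.
\end{itemize}
Both are impossible, which proves the claim. Let $w$ be the game with these minimal winning coalitions, all of size at most $k$. Counting gives
\begin{align*}
\theta_w(p)-\theta_w(j)&=a^1-b^0+(x-y)\ge0,\\
\theta_w(i)-\theta_w(p)&=a^0-b^1-(x-y)=\min\{d\,e_k,\,a^0\}.
\end{align*}
The last vector is a positive multiple of $e_k$. The members of $\mw{w}$ containing $p$ but not $i$ form $\cX\cup\cB^1$, and there are fewer than $|\cB|$ of them because $x\le b^0$ and $x_m<b^0_m$. Hence $i\,P^w p$ by induction, while $p\,R^w j$ by (a). Transitivity gives $i\,P^w j$. For the pair $(i,j)$, the games $v$ and $w$ have the same $\cA$ and $\cB$, so (b) gives $i\,P^v j$.
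\end{proof}

\section{Conclusions}\label{sec:concl}

The characterization of the LRM in \cite{AFM22} comes down to two facts about exchanging a pair of players. When one is strictly more desirable, the smallest unmatched coalitions all contain that player. When one has at least as many minimal winning coalitions of every size, the coalitions of the other can be replaced by mirror images. Under anonymity as used in \cite{AFM22}, the transitivity of the ranking follows from the axioms. If transitivity and totality are assumed, as they are for ranking solutions, one-sided anonymity is enough.

\begin{thebibliography}{99}

\bibitem{ADFM21}
Aleandri, M., Dall'Aglio, M., Fragnelli, V., Moretti, S. (2021) Minimal winning coalitions and orders of criticality. \textit{Annals of Operations Research}. https://doi.org/10.1007/s10479-021-04199-6

\bibitem{AFM22}
Aleandri, M., Fragnelli, V., Moretti, S. (2022) Lexicographic ranking based on minimal winning coalitions. arXiv:2207.07302.

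\bibitem{AFrM25}
Aleandri, M., Fritz, F., Moretti, S. (2025) Desirability and social ranking. \textit{Social Choice and Welfare}, 65(3), 721--763.

\bibitem{AMRS21}
Algaba, E., Moretti, S., R\'emila, E., Solal, P. (2021) Lexicographic solutions for coalitional rankings. \textit{Social Choice and Welfare}, 57(4), 817--849.

\bibitem{BLM19}
Bernardi, G., Lucchetti, R., Moretti, S. (2019) Ranking objects from a preference relation over their subsets. \textit{Social Choice and Welfare}, 52(4), 589--606.

\bibitem{Clements73}
Clements, G.F. (1973) A minimization problem concerning subsets of a finite set. \textit{Discrete Mathematics}, 4, 123--128.

\bibitem{CH11}
Crama, Y., Hammer, P.L. (2011) \textit{Boolean Functions: Theory, Algorithms, and Applications}. Cambridge University Press.

\bibitem{DGH74}
Daykin, D.E., Godfrey, J., Hilton, A.J.W. (1974) Existence theorems for Sperner families. \textit{Journal of Combinatorial Theory, Series A}, 17, 245--251.

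\bibitem{DP78}
Deegan, J., Packel, E.W. (1978) A new index of power for simple $n$-person games. \textit{International Journal of Game Theory}, 7, 113--123.

\bibitem{FM26}
Fritz, F., Moretti, S. (2026) Lexicographic social ranking on monotonic coalitional rankings. arXiv:2608.24596.

\bibitem{Holler82}
Holler, M.J. (1982) Forming coalitions and measuring voting power. \textit{Political Studies}, 30, 262--271.

\bibitem{Isbell58}
Isbell, J.R. (1958) A class of simple games. \textit{Duke Mathematical Journal}, 25, 423--439.

\bibitem{Katona68}
Katona, G.O.H. (1968) A theorem of finite sets. In \textit{Theory of Graphs (Tihany, 1966)}, Academic Press, 187--207.

\bibitem{Kruskal63}
Kruskal, J.B. (1963) The number of simplices in a complex. In \textit{Mathematical Optimization Techniques}, University of California Press, 251--278.

\bibitem{TZ99}
Taylor, A.D., Zwicker, W.S. (1999) \textit{Simple Games: Desirability Relations, Trading, Pseudoweightings}. Princeton University Press.

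\bibitem{Winder62}
Winder, R.O. (1962) \textit{Threshold Logic}. Ph.D. thesis, Princeton University.

\end{thebibliography}
\end{document}
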